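# Active Learning from Imperfect Labelers on Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pool-based active learning of halfspaces in $\mathbb R^d$ from a labeler who may flip labels and who abstains more often near the decision boundary. The pool is arbitrary and the abstention rate is an unknown monotone function of the margin. Under bounded label noise, we characterize the query complexity for every such function, up to logarithmic factors in the count and in the resolution. Labeling the entire pool costs as much as one two-point test, namely telling apart two margins whose ratio is $1+1/\sqrt d$. An efficient algorithm attains this bound without knowing the labeler. Consequently, a labeler who occasionally abstains can be exponentially more useful than a perfect one. For polynomial abstention and unbounded noise, we determine the optimal dependence on both the margin and the dimension.

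## 1 Introduction

In pool-based active learning, the learner receives $n$ unlabeled examples and tries to classify them by asking a labeler about as few as possible. Even for halfspaces and a labeler who never errs, there are pools on which a constant fraction of the examples must be queried [8]. Positive results therefore restrict the data distribution, assume a known response model, or allow stronger queries.

Yan, Chaudhuri and Javidi [21] asked how much a learner gains from a labeler who may abstain, and under which conditions. They showed that abstentions help to locate the boundary. If a query at distance $r$ from a threshold is answered with probability $r^\alpha$, then $\tilde O(\epsilon^{-\alpha})$ queries find the threshold to precision $\epsilon$, without knowledge of $\alpha$. Their algorithms use membership queries, and in higher dimensions they search along lines of their own choosing. A pool need not contain such lines.

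We answer their question for arbitrary pools. The task is to label correctly every pool point whose margin is at least $\epsilon$. Let $\omega(\rho)$ be the smallest change in the abstention rate, measured on the Hellinger scale, that results from a relative change $\rho$ in the margin. Our main result is that under bounded noise, and for large pools, the query complexity is
$$\frac{1}{\omega(1/\sqrt d)^2},$$
up to logarithmic factors in the value and in the argument of $\omega$. There is no additional factor of $d$. The upper bound is attained by an algorithm that is given a budget and nothing about the labeler. The lower bound holds even if the abstention function is known and the labels are noiseless.

For example, a perfect labeler may have to be queried $\Omega(\min\{n,e^{d/25}\})$ times. If the same labeler answers with probability $0.99+0.01r$ at margin $r$, then $\tilde O(d/\epsilon^2)$ queries suffice on every pool.

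We also treat the two principal settings of [21]. Suppose the labeler answers with probability $r^\alpha$ and flips an answer with probability at most $(1-r^\beta)/2$. Then the query complexity is
$$\tilde\Theta\Big(\epsilon^{-\alpha}\Big[d\epsilon^{-2\beta}+d^{\alpha/2}+\min\big\{d^2,\ d^{\alpha/2+\beta}\epsilon^{-2\beta}\big\}\Big]\Big).$$
If we assume only the growth condition of [21], the complexity is still polylogarithmic in $n$, but its worst-case dependence on the dimension is $2^{\Theta(d)}$.

### 1.1 Related work

Abstaining labelers have been studied in the pool model under a Bayesian prior [19], and asymptotically under a correctly specified parametric response model [20]. When the mean label is a known linear function of the margin, selective sampling gives distribution-free savings [10]. Active regression with an unknown link [12] controls an average loss, which does not determine individual labels.

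The closest work in technique concerns comparison queries. Kane, Lovett, Moran and Zhang [17] label a pool of margin $\epsilon$ with $\tilde O(d\log(1/\epsilon)\log n)$ labels and exact comparisons. We follow their scheme of sorting a sample, inferring labels from consecutive differences, and applying a leave-one-out argument. Abstentions cannot simulate exact comparisons at bounded cost, since two margins may be arbitrarily close. Hopkins, Kane, Lovett and Mahajan [16] allow noisy comparisons. In their Tsybakov model, a separate comparison oracle has accuracy between two given functions, and the data satisfy a margin or distributional condition. We use ordinary label queries only, and we identify the precision that is necessary and its cost.

Several tools come from elsewhere. Nearly orthogonal vectors, and the amplification of errors by $\sqrt d$, are familiar from misspecified linear models [11, 18]. Procedure 2 combines ideas from multilevel Monte Carlo [13] and precision sampling [3]. Lemma 7 consists of the standard determinant bound [1] and the orthogonality of recursive residuals [5]. The tensor powers in Theorem 5 follow Alon [2], and the equiangular lines in Theorem 3 come from [9, 14].

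## 2 Settings

**Notation.** We set $\operatorname{sign}0=+1$. For a vector $c$ and an index set $H$, we write $c(H)=\sum_{i\in H}c_i$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of $n$, $d$, $1/\epsilon$, $1/\delta$ and the bound itself. Throughout, $n\ge2$ and $\epsilon,\delta\in(0,\frac12]$.

The learner is given a pool $X\subset\mathbb R^d$ of at most $n$ points. There is an unknown linear score $g(x)=\langle w,x\rangle$ with $|g|\le1$ on $X$. The true label of $x$ is $\operatorname{sign}g(x)$, and its *margin* is $|g(x)|$. Affine and polynomial boundaries are covered by adding features.

A query at $x\in X$ returns $Y\in\{-1,+1,\perp\}$, where $\perp$ is an abstention. As in [21], a point may be queried repeatedly, with independent responses. The learner *succeeds* if it outputs the true label of every $x\in X$ with $|g(x)|\ge\epsilon$. The pool may contain any number of points of smaller margin.

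### 2.1 Conditions

**Condition 1.** There is a nondecreasing $f:[0,1]\to[0,1]$ with $P(Y\ne\perp\mid x)=f(|g(x)|)$ for all $x\in X$.

**Condition 2.** An answer at $x\in X$ is correct with probability $(1+\eta(x))/2$, where $\eta(x)\ge0$. There is a nondecreasing $q:[0,1]\to[0,1]$ with $f(|g(x)|)\,\eta(x)^2\ge q(|g(x)|)$ for all $x\in X$.

No continuity is assumed, and the noise need not be a function of the margin. Noiseless labels correspond to $q=f$, bounded noise to $q=\eta_0^2f$, and the noise condition of [21] to $q(r)=C^2r^{2\beta}f(r)$. The next condition is the growth assumption of [21]. We use it only in Corollary 2.

**Condition 3.** There is $c_0\in(0,1)$ such that $f(r)\le(1-c_0)f(r')$ whenever $r\le\frac23r'$ and $r'>0$.

Put $\varphi=\arcsin\sqrt f$. For $0<\rho\le1$, define
$$\omega(\rho)=\inf\big\{\varphi(r')-\varphi(r):\ 0\le r<r'\le1,\ r'+\epsilon\ge e^\rho(r+\epsilon)\big\},$$
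$$\sigma(\rho)=\inf_{\rho\le h\le1}\ \frac\rho h\sqrt{q(h\epsilon)/2}.$$
Distinguishing margin $r$ from margin $r'$ by counting abstentions takes $\Theta((\varphi(r')-\varphi(r))^{-2})$ queries. Thus $\omega(\rho)^{-2}$ is the cost of the hardest two-point test at relative resolution $\rho$. The quantity $\sigma$ accounts for the cost of learning signs.

For $q\le f$, let $\Lambda=\Lambda(d,n,\epsilon,f,q)$ be the smallest query budget with which some learner succeeds with probability at least $2/3$, for every pool, score and labeler satisfying Conditions 1 and 2. This learner may know $f$ and $q$.

## 3 Learning halfspaces on an arbitrary pool

### 3.1 Algorithm

The algorithm works in rounds. It samples $\tilde O(d)$ unlabeled points and sorts them by answer rate. It then tries to write every other point, up to sign, as a sample point plus a small combination of differences between consecutive earlier sample points. Such a point has roughly the margin of that sample point, and its label can be inferred.

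Errors in the sorted order can be amplified by $\sqrt d$ in this combination. Measuring every sample point to relative precision $1/\sqrt d$ would remove the problem, but it would cost $d$ times too much. We therefore measure the sample coarsely and *test* whether the errors add up coherently. The tests measure only polylogarithmically many points at full precision, and the same measurements serve all pool points.

Let $C_0$ be a sufficiently large absolute constant, and set
$$N=\lceil C_0d\ln(n/\epsilon)\rceil,\qquad \rho_\star=\frac1{100\sqrt N}.$$
The budget is set by an input $\Delta\le\rho_\star$, which is a power of two. Put
$$L=\Big\lceil C_0\ln\frac n{\epsilon\delta\Delta}\Big\rceil,\qquad\lambda=12L^2,\qquad\kappa=10^{-7}L^{-4}.$$
Let $J$ be the largest nonnegative integer with $2^J\rho_\star\le\kappa^2$, or $0$ if there is none. For $0\le j\le J$, put
$$\Delta_j=2^{J-j}\Delta,\qquad\rho_j=2^{J-j}\rho_\star,\qquad h_j=\rho_j/\kappa.$$

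A *level-$j$ reading* of a sample point $x_i$ makes $L\Delta_j^{-2}$ fresh queries and returns a pair $(s_i^j,z_i^j)$. The sign $s_i^j$ is the majority of the answers, with ties going to $+1$. The number $z_i^j$ is $\arcsin\sqrt{\hat p}$ rounded down to a multiple of $\Delta_j$, where $\hat p$ is the fraction of queries answered. Within a round, each reading is taken at most once and then reused.

We work in the span of $X$, where $A_0=\epsilon^2|X|^{-1}\sum_{x\in X}xx^\top$ is positive definite.

**Algorithm 1** (input $X,\epsilon,\delta,\Delta$). Perform $L$ rounds as follows, stopping if all points are labeled. Abandon any round that is about to exceed $L\kappa^{-4}\Delta^{-2}$ queries.

1. Draw $N$ unlabeled points uniformly with replacement and take their level-0 readings. Number them so that $z_1^0\le\dots\le z_N^0$, breaking ties by independent random keys.
2. Set $\bar x_0=0$, $\bar x_i=s_i^0x_i$, $u_i=\bar x_i-\bar x_{i-1}$ and $A_k=A_0+\sum_{i\le k}u_iu_i^\top$.
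3. For each $1\le j\le J$ and each power of two $W\in[\Delta_j,2]$, run Probe$(j,W)$ a total of $L$ times, with independent random choices.
4. For each unlabeled $x$, each $s\in\{\pm1\}$ and each $0\le k\le N$, compute
$$u=sx-\bar x_k,\qquad \ell=u^\top A_k^{-1}u,\qquad a_i=u_i^\top A_k^{-1}u\ \ (i\le k),\qquad c_i=a_i-a_{i+1},$$
where $a_i=0$ for $i>k$. *Accept* the triple $(x,s,k)$ if $\ell\le1/64$ and $|c(H)|<\lambda h_j$ for every $j$ and every set $H$ returned by a probe of level $j$.
5. If some triple $(x,s,k)$ is accepted, choose one and give $x$ the label $s$.

Points that remain after the last round are labeled arbitrarily.

**Procedure 2: Probe$(j,W)$.**

1. Partition $[0,2)$ into half-open cells $I$ of width $W$. Draw independent uniform variables $U_I,V_i\in(0,1)$ for all cells $I$ and sample indices $i$.
2. For each $i$, go through $l=0,\dots,j-1$. If some cell $I$ within distance $3\Delta_l$ of $z_i^l$ has $U_IV_i\le h_j^2$, take the level-$(l+1)$ reading of $x_i$. Otherwise drop $i$ from this probe.
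3. If $i$ was not dropped and the cell $I$ containing $z_i^j$ has $U_IV_i\le h_j^2$, put $i$ in the set $H_{I,\tau}$ indexed by $I$ and by its *type*
$$\tau=\big(s_i^0s_i^j,\ s_i^0s_i^{j-1},\ z_i^{j-1}-z_i^j\big).$$
4. Return the sets $H_{I,\tau}$.

### 3.2 Analysis

**Theorem 1.** *Algorithm 1 makes $\tilde O(\Delta^{-2})$ queries and runs in time polynomial in $n$, $d$, $1/\Delta$ and $L$. Under Conditions 1 and 2, it succeeds with probability at least $1-\delta$ whenever $\Delta\le\min\{\omega(\rho_\star),\sigma(\rho_\star)\}$.*

Given a budget, the learner uses the smallest $\Delta$ it can afford. It then succeeds as soon as the budget reaches $\tilde O(\omega(\rho_\star)^{-2}+\sigma(\rho_\star)^{-2})$, without knowing $f$ or $q$.

### 3.3 Lower bounds

**Theorem 2.** *For every nondecreasing $f$, every $q\le f$ and every $0<\rho\le1$,*
$$\Lambda\ge\min\Big\{\frac n{20},\ \frac{\lfloor e^{d\rho^2/25}\rfloor}{20},\ \frac1{100\,\omega(\rho)^2}\Big\}.$$

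Together, the two theorems give the characterization stated in the introduction.

**Corollary 1.** *There is an absolute constant $c_1>0$ such that, for every nondecreasing $f$, every $q=\eta_0^2f$ with $0<\eta_0\le1$, and all $d\ge25\ln n$,*
$$\min\Big\{\frac n{20},\ \frac1{100}\,\omega\Big(5\sqrt{\tfrac{\ln n}d}\Big)^{-2}\Big\}\ \le\ \Lambda\ \le\ \tilde O\Big(\eta_0^{-2}\,\omega\Big(\tfrac{c_1}{\sqrt{d\ln(n/\epsilon)}}\Big)^{-2}\Big).$$
*The upper bound holds for all $d$ and is attained by Algorithm 1.*

### 3.4 Remarks

A perfect labeler has $f\equiv1$ and $\omega\equiv0$. For $f(r)=0.99+0.01r$, we have $\varphi'\ge1/20$ and hence $\omega(\rho)\ge\rho\epsilon/20$. This proves the separation in the introduction.

The result also applies to PAC learning. Take any distribution on which $\epsilon\le|g|\le1$. Label a pool of $\tilde O(d/\xi)$ samples with Algorithm 1 and fit a consistent halfspace. With high probability its error is at most $\xi$, and the number of queries is polylogarithmic in $1/\xi$. With a perfect labeler, distribution-free savings are limited by the star number [15].

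The guarantee is for a given budget, and the algorithm does not certify that the budget was large enough (compare [4]). The obstacle is that a pool on which $g$ is constant reveals nothing about whether $f$ grows. We have not optimized the logarithms: the proof gives $O(L^{18}\Delta^{-2})$ queries. The two arguments of $\omega$ in Corollary 1 also differ by a logarithmic factor, which matters if $\omega$ rises abruptly between them.

## 4 Unbounded noise and coarse abstention

### 4.1 Lower bounds

Abstentions depend on $|g|$ only. Under unbounded noise, the sign of a point with a small margin is expensive to learn. A pool of about $d^2$ equiangular lines can then hide one point of large margin.

**Theorem 3.** *Let $q\le f$ and $n\ge d^2$. Then $\Lambda\ge d/(400\,q(\epsilon))$. If $d\ge6$, then also*
$$\Lambda=\Omega\Big(\min\Big\{\frac{d^2}{f(\epsilon)},\ \frac1{q(\epsilon\sqrt{6/d})}\Big\}\Big).$$

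### 4.2 Algorithms and analysis

To match the $d^2$ term, we first run Algorithm 1 on the features $x\otimes x$, using abstentions only, and discard the points of small margin. This step uses knowledge of $f$.

**Theorem 4.** *Fix $\alpha>0$ and $\beta\ge0$. Let $f(r)=r^\alpha$, $q(r)=r^{\alpha+2\beta}$ and $n\ge(d/\epsilon)^{\alpha+2}$. Then*
$$\Lambda=\tilde\Theta\Big(\epsilon^{-\alpha}\Big[d\epsilon^{-2\beta}+d^{\alpha/2}+\min\big\{d^2,\ d^{\alpha/2+\beta}\epsilon^{-2\beta}\big\}\Big]\Big),$$
*where the hidden constants and powers of logarithms depend only on $\alpha$ and $\beta$.*

Finally, consider a labeler who cannot resolve relative changes as small as $1/\sqrt d$. The next result matches the exponent $d\rho^2$ of Theorem 2, up to a factor $O(\ln(1/\rho))$, once $d\rho^2\ge\ln\ln\frac n{\epsilon\rho}$.

**Theorem 5.** *Let $0<\rho\le\ln\frac32$ and $0<\Delta\le1$. There is an algorithm, depending on neither $f$ nor $q$, that makes at most*
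$$(1/\rho)^{O\left(d\rho^2+\ln\ln\frac n{\epsilon\rho}\right)}\,\Delta^{-2}\ln^2(2/\delta)$$
*queries. Under Conditions 1 and 2, it succeeds with probability at least $1-\delta$ whenever $2\Delta\le\min\{\omega(\rho),\sqrt{q(\rho\epsilon/10)}\}$.*

**Corollary 2.** *Under Conditions 1–3,*
$$\Lambda\le2^{O(d)}\,\tilde O\Big(\frac1{c_0^2f(\epsilon/2)}+\frac1{q(\epsilon/25)}\Big).$$
*There is an $f$ satisfying Condition 3 with $c_0=\frac12$ for which $\Lambda\ge\min\{n,\lfloor e^{d/625}\rfloor\}/20$ for every $\epsilon$, even with noiseless labels.*

## A Proof of query complexities

### A.1 Properties of one round

We condition on the past and analyze a round without its query cap. We may imagine that all readings of all sample points are generated in advance, independently of the variables $U_I,V_i$. The algorithm pays only for the readings it looks at.

For large $C_0$ there are at most $L$ levels and $L$ widths, and hence at most $L^3$ probes. We always have $\rho_0\le1/100$. If $J\ge1$, then $\Delta\le h_j\le\kappa$, so
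$$P(U_IV_i\le h_j^2)=h_j^2\big(1+2\ln(1/h_j)\big)\le Lh_j^2.\tag{1}$$

**Lemma 1.** *The round exceeds its query cap with probability at most $1/12$.*

*Proof.* We have $2^{J+1}\rho_\star>\kappa^2$ and $N\rho_\star^2=10^{-4}$. So the level-0 readings cost
$$NL4^{-J}\Delta^{-2}\le4\cdot10^{-4}L\kappa^{-4}\Delta^{-2}.$$
In a probe of level $j$, at most $8\cdot2^{j-l}$ cells lie within $3\Delta_l$ of $z_i^l$. By (1), the expected cost of index $i$ is at most
$$\sum_{l<j}8\cdot2^{j-l}\cdot Lh_j^2\cdot L4^{l+1-j}\Delta_j^{-2}\le32L^2h_j^2\Delta_j^{-2}=\frac{32L^2\rho_\star^2}{\kappa^2\Delta^2}.$$
Summing over $N$ indices and $L^3$ probes gives at most $L^5\kappa^{-2}\Delta^{-2}$. The total expected cost is therefore below $10^{-3}$ times the cap, and Markov's inequality applies. ∎

**Lemma 2.** *A uniformly random unlabeled point belongs to an accepted triple with probability at least $5/6$.*

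*Proof.* Treat this point as an additional sample point, with its own readings, key and variables $V_i$. Membership of a point in $H_{I,\tau}$ depends only on its own data and on the variables $U_I$. We can therefore extend the sets $H$ to the additional point without changing them on the others.

Sort all $N+1$ points, form the differences $u_i$, and define $\ell_k$ and $a^{(k)}$ as in Lemma 7. Let $c^{(k)}_i=a^{(k)}_i-a^{(k)}_{i+1}$. Call $k\in\{0,\dots,N\}$ *bad* if $\ell_k>1/64$, or if $|c^{(k)}(H)|\ge\lambda h_j$ for some set $H$ of some level $j$.

Suppose the additional point $x$ has $k$ predecessors and level-0 sign $s$. Then $\ell_k$ and $c^{(k)}(H)$ are exactly the quantities that Algorithm 1 computes for $(x,s,k)$. So this triple is accepted unless $k$ is bad. By exchangeability, it suffices to show that the expected fraction of bad $k$ is at most $1/6$.

Every $x\in X$ has $x^\top A_0^{-1}x\le n/\epsilon^2$, so $u_i^\top A_0^{-1}u_i\le4n/\epsilon^2$. By Lemma 7(a), the number of $k$ with $\ell_k>1/64$ is at most
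$$65\,d\ln\Big(1+\frac{4(N+1)n}{d\epsilon^2}\Big)\le\frac{N+1}{12}$$
for large $C_0$.

For a set $H$ of level $j$, put $y_i=\mathbf 1[i\in H]-\mathbf 1[i-1\in H]$. Then $\|y\|^2\le2|H|$, and summation by parts gives $c^{(k)}(H)=\langle a^{(k)},y\rangle$. By Lemma 7(b), at most $12|H|/(\lambda h_j)^2$ indices $k$ with $\ell_k\le1/64$ fail the test for $H$.

By (1), the sets of one probe have expected total size at most $(N+1)Lh_j^2$. All probes together therefore contribute an expected fraction of at most $12L^4/\lambda^2=1/12$. ∎

For the next lemma, define the nondecreasing function
$$\psi(z)=\sup\{r\in[0,1]:\varphi(r)\le z\},\qquad z\in\mathbb R,$$
with $\sup\emptyset=0$. Put $\hat r_0=0$ and $\hat r_k=\psi(z_k^0)$ for $k\ge1$.

**Lemma 3.** *Suppose $\Delta\le\min\{\omega(\rho_\star),\sigma(\rho_\star)\}$. With probability at least $1-\delta/(2L)$, every accepted triple $(x,s,k)$ satisfies*
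$$|s\,g(x)-\hat r_k|\le(\hat r_k+\epsilon)/2.\tag{2}$$

*Proof.* **Step 1: accuracy of the readings.** Since $\Delta\le\sigma(\rho_\star)$, we have $q(\rho_j\epsilon)\ge2\Delta_j^2$. By Lemma 5, except with probability $3N(J+1)e^{-L}$, the following hold for all $i$ and $j$:
$$|z_i^j-\varphi(|g(x_i)|)|\le2\Delta_j,\qquad s_i^j=\operatorname{sign}g(x_i)\ \text{ if }|g(x_i)|\ge\rho_j\epsilon.\tag{3}$$
Condition on the sample, the keys and readings satisfying (3). Only the variables $U_I,V_i$ remain random.

For $l<j$ we have $|z_i^l-z_i^j|\le3\Delta_l$. Hence a probe never drops an index whose own cell satisfies $U_IV_i\le h_j^2$. Also, $z_i^{j-1}-z_i^j$ is a multiple of $\Delta_j$ of size at most $6\Delta_j$, so there are at most $52$ types at each level.

Since $\Delta\le\omega(\rho_\star)$, Lemma 8(a) gives
$$\Big|\ln\frac{\psi(z_i^j)+\epsilon}{|g(x_i)|+\epsilon}\Big|\le3\rho_j.\tag{4}$$

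Fix a triple $(x,s,k)$ with $\ell\le1/64$, and let $M=\hat r_k+\epsilon$. For $i\le k$, the sorted order and (4) give $|g(x_i)|+\epsilon\le e^{3\rho_0}M$ and $\psi(z_i^j)\le2M$. Define $\hat g_i^j=s_i^0s_i^j\psi(z_i^j)$, so that $\hat g_i^0=\hat r_i$. By (3) and (4), for $i\le k$,
$$|\hat g_i^j-g(\bar x_i)|\le(e^{3\rho_j}-1)e^{3\rho_0}M+2\rho_j\epsilon\le6\rho_jM.\tag{5}$$

**Step 2: decomposition.** Multiplying $A_k$ by $A_k^{-1}u$ gives
$$u=A_0A_k^{-1}u+\sum_ia_iu_i,\qquad \ell=\|A_0^{1/2}A_k^{-1}u\|^2+\|a\|^2.$$
Thus $\|a\|\le1/8$ and $\|c\|\le1/4$. Since $\sum_ia_iu_i=\sum_ic_i\bar x_i$, we can write
$$s\,g(x)-\hat r_k=\big(g(\bar x_k)-\hat r_k\big)+w^\top A_0A_k^{-1}u+\sum_ic_i\hat r_i+\sum_ic_i\big(g(\bar x_i)-\hat g_i^J\big)+E,$$
where
$$E=\sum_{j=1}^J\sum_ic_i\big(\hat g_i^j-\hat g_i^{j-1}\big).$$
We bound the first four terms in absolute value.

- The first is at most $6\rho_0M\le0.06M$, by (5).
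- The second is at most $\epsilon\sqrt\ell\le M/8$, because $w^\top A_0w\le\epsilon^2$.
- The third equals $\sum_{i\le k}a_i(\hat r_i-\hat r_{i-1})$. It is at most $M/8$, because the $\hat r_i$ are nondecreasing.
- The fourth is at most $\sqrt N\|c\|\cdot6\rho_\star M\le0.015M$.

So (2) holds if $|E|\le0.02M$.

**Step 3: expressing $E$ through cells.** Fix a level $j\ge1$ and a type $\tau=(\tau_1,\tau_2,\tau_3)$. Let $\bar\psi=\min\{\psi,2M\}$. Let $\chi(z)$ be the quantity $\tau_1\bar\psi(z)-\tau_2\bar\psi(z+\tau_3)$, clipped to $[-18\rho_jM,18\rho_jM]$. The function $\chi$ has total variation at most $4M$. By (5), every $i\le k$ of type $\tau$ satisfies $\hat g_i^j-\hat g_i^{j-1}=\chi(z_i^j)$.

Put $b_{[0,2)}=\chi(0)$. For a smaller dyadic cell $I$ with parent $I'$, put $b_I=\chi(\min I)-\chi(\min I')$. If $z\in[0,2)$ is a multiple of $\Delta_j$, then $\chi(z)$ is the sum of $b_I$ over the cells $I\ni z$ of width at least $\Delta_j$. Moreover,
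$$|b_I|\le36\rho_jM,\qquad\sum_{I\text{ of width }W}|b_I|\le4M\quad\text{for every }W.\tag{6}$$
Let $G_{I,\tau}$ be the set of $i\le k$ of type $\tau$ with $z_i^j\in I$. Then $E$ is the sum, over at most $52L^2$ choices of $(j,W,\tau)$, of the quantities $\sum_{I\text{ of width }W}b_I\,c(G_{I,\tau})$.

**Step 4: either $E$ is small or a probe rejects.** Suppose first that, for every $(j,W,\tau)$,
$$\sum_{I\text{ of width }W}|c(G_{I,\tau})|\ \mathbf 1\big[|c(G_{I,\tau})|\ge2\lambda h_j\big]<6\lambda/h_j.\tag{7}$$
By (6), each of the quantities above is then at most
$$36\rho_jM\cdot6\lambda/h_j+4M\cdot2\lambda h_j\le224\kappa\lambda M$$
in absolute value. Hence $|E|\le52L^2\cdot224\kappa\lambda M<0.02M$, and (2) holds.

Suppose instead that (7) fails for some $(j,W,\tau)$. In each of the $L$ corresponding probes, Step 1 shows that
$$H_{I,\tau}\cap\{1,\dots,k\}=\{i\in G_{I,\tau}:U_IV_i\le h_j^2\}.$$
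By Lemma 6 applied to $c/\lambda$, each of these probes independently rejects the triple with probability at least $1/3$.

Thus a triple violating (2) is accepted with probability at most $(2/3)^L$. The total failure probability is at most
$$3N(J+1)e^{-L}+2n(N+1)(2/3)^L.$$
Since $N\le\Delta^{-2}$, this is at most $\delta/(2L)$ for large $C_0$. ∎

### A.2 The main upper bound

*Proof of Theorem 1.* The caps limit the number of queries to $L^2\kappa^{-4}\Delta^{-2}=O(L^{18}\Delta^{-2})$. The running time is immediate from the description.

By Lemmas 1 and 2, each round at least halves the expected number of unlabeled points. So some point survives all rounds with probability at most $n2^{-L}\le\delta/2$. By Lemma 3, with probability at least $1-\delta/2$, every triple accepted in any round satisfies (2). This implies $s\,g(x)\ge-\epsilon/2$, and therefore $s=\operatorname{sign}g(x)$ whenever $|g(x)|\ge\epsilon$. ∎

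*Proof of Corollary 1.* The lower bound is Theorem 2 with $\rho=5\sqrt{\ln n/d}$. For the upper bound, we may assume $\omega(\rho_\star/2)>0$. Let $\Delta$ be the largest power of two not exceeding $\eta_0\omega(\rho_\star/2)/5$. By Lemma 8(b),
$$\Delta\le\min\{\omega(\rho_\star),\sigma(\rho_\star)\}\le\rho_\star,$$
so Theorem 1 applies. ∎

### A.3 Polynomial abstention and noise

*Proof of Theorem 4.* We first show that
$$\omega(\rho)^{-2}=O\big((\rho^{-2}+\rho^{-\alpha})\epsilon^{-\alpha}\big),\qquad\omega(\rho)\le\tfrac\pi2(2\rho\epsilon)^{\alpha/2}.\tag{8}$$
For an admissible pair, $\varphi(r')-\varphi(r)\ge r'^{\alpha/2}-r^{\alpha/2}$. If $\alpha\ge2$, this is at least $(r'-r)^{\alpha/2}\ge(\rho\epsilon)^{\alpha/2}$. If $\alpha\le2$, the derivative of $r^{\alpha/2}$ with respect to $\ln(r+\epsilon)$ is $\frac\alpha2r^{\alpha/2-1}(r+\epsilon)\ge\frac\alpha2\epsilon^{\alpha/2}$. These facts give the first bound. The pair $r=0$, $r'=2\rho\epsilon$ gives the second.

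*Lower bound.* If $d<25\ln n$, the claimed expression is $\tilde O(\epsilon^{-\alpha-2\beta})$, and the first part of Theorem 3 suffices. Otherwise, Theorem 3 supplies the first and third terms. The second term follows from (8) and Theorem 2 with $\rho=5\sqrt{\ln n/d}$.

*First upper bound.* From the definition,
$$\sigma(\rho)^{-2}=2\max\{\rho^{-2},\rho^{-\alpha-2\beta}\}\,\epsilon^{-\alpha-2\beta}.$$
By (8) and Theorem 1,
$$\Lambda=\tilde O\big((d+d^{\alpha/2+\beta})\,\epsilon^{-\alpha-2\beta}\big).\tag{9}$$

*Second upper bound.* The score $g^2$ is linear in $x\otimes x\in\mathbb R^{d^2}$. Replacing every answer by $+1$ produces a noiseless labeler for this score, with answer probability $r^{\alpha/2}$ at margin $r$. Run Algorithm 1 on this problem with margin $\epsilon'=\epsilon^2/16$ and $\delta=1/6$. The calculation behind (9) bounds the cost by $\tilde O((d^2+d^{\alpha/2})\epsilon^{-\alpha})$.

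Since $f$ is known, the numbers $\hat r_k$ can be computed. By the proof of Theorem 1, with probability at least $5/6$, every $x$ receives a number $\hat r$ with $|g(x)^2-\hat r|\le(\hat r+\epsilon')/2$. If $\hat r<\epsilon^2/2$, then $|g(x)|<\epsilon$, and we label $x$ arbitrarily. Every other point has $g(x)^2\ge7\epsilon^2/32$, and hence $|g(x)|\ge\epsilon/3$.

On these remaining points, Condition 2 holds with the constant function $q\equiv(\epsilon/3)^{\alpha+2\beta}$. For this function, $\sigma(\rho)^{-2}=O(\rho^{-2}\epsilon^{-\alpha-2\beta})$. A second run of Algorithm 1, on the original features and with $\delta=1/6$, gives
$$\Lambda=\tilde O\big((d^2+d^{\alpha/2})\epsilon^{-\alpha}+d\epsilon^{-\alpha-2\beta}\big).$$
The smaller of this bound and (9) proves the theorem. ∎

### A.4 Coarse abstention

*Proof of Theorem 5.* Let $\theta=1-e^{-\rho}+\rho/5$, so that $\rho/5\le\theta\le\min\{1.2\rho,0.42\}$. For a large absolute constant $C$, set
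$$t=\Big\lceil C\Big(d\rho^2+\ln\ln\frac n{\epsilon\rho}\Big)\Big\rceil,\qquad N=\lfloor(15/\theta)^{2t}\rfloor,\qquad R=\lceil\log_2(2n/\delta)\rceil.$$
Let $\mathcal U$ be the set of differences of two elements of $X\cup(-X)\cup\{0\}$, and let $\Phi(u)=u^{\otimes t}$. We work in the span of $\Phi(\mathcal U)$, whose dimension is at most $D=\binom{d+t-1}t$. Let $A_0$ be $(\epsilon/2)^{2t}$ times the average of $\Phi(u)\Phi(u)^\top$ over $\mathcal U$.

The algorithm performs $R$ rounds. In each, it samples $N$ unlabeled points and queries each one $\lceil\Delta^{-2}\ln(6NR/\delta)\rceil$ times. It sorts them by answer rate with random tie-breaking, and forms $\bar x_i$ and $u_i$ from the majority signs as before. With $A_k=A_0+\sum_{i\le k}\Phi(u_i)\Phi(u_i)^\top$, it gives $x$ the label $s$ if, for some $k$, the vector $u=sx-\bar x_k$ satisfies
$$\Phi(u)^\top A_k^{-1}\Phi(u)\le30^{-2t}.$$
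The number of queries is as claimed.

*Correctness.* By Lemma 5, with probability at least $1-\delta/2$, every empirical value of $\varphi$ has error less than $\Delta$, and every sample point of margin at least $\rho\epsilon/10$ gets the correct sign. Since $2\Delta\le\omega(\rho)$, we then have $|g(x_i)|+\epsilon\le e^\rho(|g(x_{i'})|+\epsilon)$ for $i\le i'$.

Put $M_0=\epsilon$ and $M_i=\epsilon+\max_{i'\le i}|g(x_{i'})|$. It follows that, for $i\le k$,
$$(1-\theta)M_i\le g(\bar x_i)+\epsilon\le M_i,\qquad|g(u_i)|\le M_i-M_{i-1}+\theta M_k.$$
We have $g(u)^t=\langle w^{\otimes t},\Phi(u)\rangle$ and $(w^{\otimes t})^\top A_0w^{\otimes t}\le\epsilon^{2t}$. For an accepted triple, the Cauchy–Schwarz and Minkowski inequalities give
$$|g(u)|\le\frac1{30}\Big(\epsilon^{2t}+\sum_{i\le k}g(u_i)^{2t}\Big)^{1/2t}\le\frac{M_k(1+\theta N^{1/2t})}{30}\le\frac{16}{30}M_k<(1-\theta)M_k.$$
Therefore $s\,g(x)=g(\bar x_k)+g(u)>-\epsilon$, so the label is correct whenever $|g(x)|\ge\epsilon$.

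*Progress.* We use the exchangeability argument of Lemma 2. Here $\Phi(u_i)^\top A_0^{-1}\Phi(u_i)\le(2/\epsilon)^{2t}(2n+1)^2$. By Lemma 7(a), a random point survives a round with probability at most
$$\frac{2\cdot30^{2t}D}{N+1}\cdot O\Big(t\ln\frac n{\epsilon\rho}\Big)\le(4\theta^2)^tD\cdot O\Big(t\ln\frac n{\epsilon\rho}\Big).$$
Let $y=4.8\theta^2$, so that $y\le\min\{0.85,7\rho^2\}$. Since $Dy^t$ is one term of the power series of $(1-y)^{-d}$, we have $Dy^t\le e^{3yd}\le e^{21d\rho^2}$. The survival probability is thus at most $1.2^{-t}e^{21d\rho^2}O(t\ln\frac n{\epsilon\rho})$, which is at most $1/2$ for large $C$. So some point survives all $R$ rounds with probability at most $\delta/2$. ∎

*Proof of Corollary 2.* Take $\rho=\ln\frac32$. A pair admissible for $\omega(\rho)$ has $r\le\frac23r'$ and $r'\ge\epsilon/2$. Hence
$$\omega(\rho)\ge(1-\sqrt{1-c_0})\sqrt{f(\epsilon/2)}\ge\tfrac{c_0}2\sqrt{f(\epsilon/2)},$$
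and Theorem 5 gives the upper bound.

For the lower bound, let $f(0)=0$ and $f(r)=2^{-k}$ on $((2/3)^{k+1},(2/3)^k]$ for $k\ge0$. The pair $r=0.7$, $r'=1$ shows that $\omega(1/5)=0$. Now apply Theorem 2. ∎

## B Proof of lower bounds

For distributions $P,Q$, write $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. We use the standard inequality $\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$.

**Lemma 4.** *Let $Q$ be a reference labeler on points $x_1,\dots,x_m$. For each $j$ and $s\in\{\pm1\}$, let $Q^{j,s}$ be a labeler whose score satisfies $s\,g(x_j)\ge\epsilon$. Suppose the responses of $Q$ and $Q^{j,s}$ have $\mathrm{TV}\le\zeta$ at $x_j$, and $\mathrm{BC}^2\ge1-\gamma$ at every other point. Then a learner with budget $T$ that succeeds with probability at least $2/3$ on every $Q^{j,s}$ has*
$$T\ge\min\Big\{\frac m{20\zeta},\ \frac1{100\gamma}\Big\}.$$

*Proof.* Choose $j$ such that, under $Q$, the point $x_j$ is queried at most $T/m$ times in expectation. Let $\tilde Q^s$ agree with $Q^{j,s}$ at $x_j$ and with $Q$ elsewhere. Coupling the responses one query at a time shows that the transcripts under $Q$ and $\tilde Q^s$ have $\mathrm{TV}\le\zeta T/m$.

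The labelers $\tilde Q^s$ and $Q^{j,s}$ have $\mathrm{BC}^2\ge1-\gamma$ at every point. Summing out the responses from last to first shows that their transcripts have $\mathrm{BC}^2\ge(1-\gamma)^T$, and hence $\mathrm{TV}\le\sqrt{T\gamma}$.

The learner's label for $x_j$ distinguishes $Q^{j,+}$ from $Q^{j,-}$, so $1/3\le2\zeta T/m+2\sqrt{T\gamma}$. The claim follows. ∎

*Proof of Theorem 2.* Let $m=\min\{n,\lfloor e^{d\rho^2/25}\rfloor\}$. At least one query is always needed, so we may assume $m>20$, which implies $d>75$. Apply Hoeffding's inequality and a union bound to random sign vectors. This gives unit vectors $v_1,\dots,v_m\in\mathbb R^{d-1}$ such that, for $i\ne j$,
$$|\langle v_i,v_j\rangle|\le\mu:=2\sqrt{\frac{\ln m}{d-1}}\le0.41\rho\le\tanh(\rho/2).$$
The pool consists of the points $x_i=(v_i,1)$.

Take any pair $r<r'$ admissible for $\omega(\rho)$, and let $\bar r=(r+r')/2$. Admissibility gives $(r'-r)/(r'+r+2\epsilon)\ge\tanh(\rho/2)$, so $\mu(\bar r+\epsilon)\le(r'-r)/2$. Define the linear scores
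$$g^{j,-}(x_i)=\bar r-(\bar r+\epsilon)\langle v_i,v_j\rangle,\qquad g^{j,+}(x_i)=\bar r+\max\{\epsilon-\bar r,0\}\langle v_i,v_j\rangle.$$
At $x_j$ they equal $-\epsilon$ and $\max\{\epsilon,\bar r\}$, respectively. At all other points they lie in $[r,r']$.

Let $Q^{j,s}$ be the noiseless labeler for $g^{j,s}$. Let $Q$ answer $+1$ with probability $f(\bar r)$ and abstain otherwise. Away from $x_j$, the two labelers have $\mathrm{BC}\ge\cos(\varphi(r')-\varphi(r))$. Apply Lemma 4 with $\zeta=1$ and $\gamma=\sin^2(\varphi(r')-\varphi(r))$, and let $\varphi(r')-\varphi(r)$ tend to $\omega(\rho)$. ∎

*Proof of Theorem 3.* In both parts we use labelers with $\eta=\sqrt{q/f}$, evaluated at the margin. Where $f=0$, the value of $\eta$ is immaterial.

For the first bound, take the standard basis as the pool, with $g(e_i)=\epsilon$ for all $i$. Under budget $T$, some $e_i$ is queried at most $10T/d$ times with probability at least $0.9$. Consider the event that this happens and that $e_i$ is labeled $+1$. It has probability at least $2/3-0.1$, and it involves only the first $10T/d$ responses at $e_i$.

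Now change $g(e_i)$ to $-\epsilon$. The probability of the event must fall to at most $1/3$. The old and new responses at $e_i$ have $\mathrm{BC}\ge1-q(\epsilon)$, so the probability changes by at most $\sqrt{20Tq(\epsilon)/d}$. Hence $T\ge d/(400q(\epsilon))$.

For the second bound, we use the following fact [6, 7]. If $K\ge4$ is a power of four, then $\mathbb R^K$ has $K/2$ orthonormal bases such that vectors from different bases have inner product $\pm K^{-1/2}$.

Take the largest such $K$ with $3K/2\le d$, so that $K>d/6$. Following [9, 14], append $K^{-1/4}e_b\in\mathbb R^{K/2}$ to each vector of the $b$-th basis, and normalize. This gives $m=K^2/2\ge d^2/72$ unit vectors $x_i\in\mathbb R^d$ such that, for all $i\ne j$,
$$|\langle x_i,x_j\rangle|=\mu:=\frac1{\sqrt K+1}\le\sqrt{6/d}.$$
Let $Q^{j,s}$ have score $s\epsilon\langle x_j,\cdot\rangle$. Let $Q$ answer with probability $f(\mu\epsilon)$, using a fair coin for the label. At $x_j$, the two labelers have $\mathrm{TV}\le f(\epsilon)$. At every other point, with $f$ and $\eta$ evaluated at $\mu\epsilon$,
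$$\mathrm{BC}=1-f+\tfrac f2\big(\sqrt{1+\eta}+\sqrt{1-\eta}\big)\ge1-\tfrac12f\eta^2.$$
Apply Lemma 4 with $\zeta=f(\epsilon)$ and $\gamma=q(\mu\epsilon)$. ∎

## C Technical lemmas

### C.1 Concentration and sampling

**Lemma 5.** *Query a point $k$ times. Let $p$ be its answer probability, $\hat p$ its empirical answer rate, and $(1+\eta)/2\ge1/2$ the accuracy of its answers. Then*
$$P\big(|\arcsin\sqrt{\hat p}-\arcsin\sqrt p|\ge\Delta\big)\le2e^{-k\Delta^2},$$
*and the majority is wrong or tied with probability at most $e^{-kp\eta^2/2}$.*

*Proof.* Two Bernoulli laws whose arcsine values differ by $\Delta$ have $\mathrm{BC}=\cos\Delta$. By Jensen's inequality, their KL divergence is at least $-2\ln\cos\Delta\ge\Delta^2$. The first claim is then the Chernoff bound.

For the second, count a correct answer as $1$, a wrong answer as $-1$ and an abstention as $0$. The optimized Chernoff bound on the probability of a nonpositive sum is $(1-p+p\sqrt{1-\eta^2})^k\le e^{-kp\eta^2/2}$. ∎

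**Lemma 6.** *Let $G_I$ be finitely many disjoint index sets, let $\|c\|\le1$, and let $h>0$. Suppose*
$$\sum_I|c(G_I)|\ \mathbf 1\big[|c(G_I)|\ge2h\big]\ge6/h.$$
*Let $H_I=\{i\in G_I:U_IV_i\le h^2\}$, where the $U_I,V_i$ are independent and uniform on $(0,1)$. Then with probability at least $1/3$, some $I$ has $|c(H_I)|\ge h$.*

*Proof.* Write $\mu_I=|c(G_I)|$ and $v_I=\sum_{i\in G_I}c_i^2$. Call $I$ *heavy* if $\mu_I\ge2h$ and $h\mu_I\ge4v_I$. The sets violating the second inequality have $\sum\mu_I\le4/h$. Therefore $\sum_{I\text{ heavy}}h\mu_I/2\ge1$.

Fix a heavy $I$ and condition on a value $U_I\le h\mu_I/2$. Each element of $G_I$ is then kept independently with probability $p=\min\{1,h^2/U_I\}\ge2h/\mu_I$. The mean of $c(H_I)$ has absolute value $p\mu_I\ge2h$, and its variance is at most $pv_I$. By Chebyshev's inequality,
$$P\big(|c(H_I)|<h\ \big|\ U_I\big)\le\frac{4v_I}{p\mu_I^2}\le\frac{2v_I}{h\mu_I}\le\frac12.$$
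So $|c(H_I)|\ge h$ has probability at least $\frac12\min\{1,h\mu_I/2\}$. These events are independent over heavy $I$, and their probabilities sum to at least $1/2$. One of them therefore occurs with probability at least $1-e^{-1/2}>1/3$. ∎

### C.2 Other lemmas

**Lemma 7.** *Let $A_0$ be positive definite on a space of dimension at most $D$, and let $u_1,\dots,u_{N+1}$ be vectors in that space. For $0\le k\le N$, put $A_k=A_0+\sum_{i\le k}u_iu_i^\top$ and $\ell_k=u_{k+1}^\top A_k^{-1}u_{k+1}$. Put $a^{(k)}_i=u_i^\top A_k^{-1}u_{k+1}$ for $i\le k$, and $a_i^{(k)}=0$ for $i>k$.*

*(a) If $u_i^\top A_0^{-1}u_i\le B$ for all $i$, then $\sum_k\ln(1+\ell_k)\le D\ln(1+(N+1)B/D)$.*

*(b) For every $y\in\mathbb R^{N+1}$, we have $\sum_{k:\ell_k\le1}\langle a^{(k)},y\rangle^2\le6\|y\|^2$.*

*Proof.* (a) The sum equals $\ln\det(A_0^{-1}A_{N+1})$. Apply the AM–GM inequality to the eigenvalues of this matrix, and note that the resulting bound increases with the dimension.

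(b) Let $Z=[A_0^{1/2},u_1,\dots,u_{N+1}]$. Obtain $Z_k$ from $Z$ by replacing the columns after $u_k$ with zeros, so that $A_k=Z_kZ_k^\top$. Let $e_{k+1}$ be the coordinate vector of the column $u_{k+1}$, and put
$$v_k=e_{k+1}-Z_k^\top A_k^{-1}u_{k+1}.$$
Then $\|v_k\|^2=1+\ell_k$. For $k<k'$ we have $Z_{k'}v_k=0$ and $\langle v_k,e_{k'+1}\rangle=0$, so $v_k\perp v_{k'}$. Pad $y$ with zeros on the columns of $A_0^{1/2}$. Bessel's inequality gives
$$\sum_k\frac{(y_{k+1}-\langle a^{(k)},y\rangle)^2}{1+\ell_k}\le\|y\|^2.$$
Now sum the inequality $\langle a^{(k)},y\rangle^2\le2y_{k+1}^2+2(y_{k+1}-\langle a^{(k)},y\rangle)^2$ over the $k$ with $\ell_k\le1$. ∎

**Lemma 8.** *Let $0<\rho\le1$.*

*(a) If $\omega(\rho)>0$, then for all $r\in[0,1]$ and $z\in\mathbb R$,*
$$\Big|\ln\frac{\psi(z)+\epsilon}{r+\epsilon}\Big|\le\rho\Big(1+\frac{|z-\varphi(r)|}{\omega(\rho)}\Big).$$

*(b) If $q\ge\eta_0^2f$, then $\sigma(\rho)\ge\eta_0\,\omega(\rho/2)/5$.*

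*Proof.* Cut the interval between $r$ and $r'$ into steps of length $\rho$ on the scale $\ln(\cdot+\epsilon)$. This gives
$$|\varphi(r')-\varphi(r)|\ge\Big\lfloor\frac1\rho\Big|\ln\frac{r'+\epsilon}{r+\epsilon}\Big|\Big\rfloor\,\omega(\rho).\tag{10}$$

(a) We may assume $\psi(z)\ne r$. If $r'$ lies strictly between $r$ and $\psi(z)$, then $\varphi(r')$ lies between $\varphi(r)$ and $z$. Apply (10) and let $r'\to\psi(z)$.

(b) For $\rho\le h\le1$ we have $\ln(1+h)\ge h/2$. Applying (10) at resolution $\rho/2$ to the points $0$ and $h\epsilon$ gives
$$\varphi(h\epsilon)\ge\lfloor h/\rho\rfloor\,\omega(\rho/2)\ge\frac h{2\rho}\,\omega(\rho/2).$$
Since $\sqrt f=\sin\varphi\ge2\varphi/\pi$, we obtain $\sigma(\rho)\ge\eta_0\,\omega(\rho/2)/(\pi\sqrt2)$, which is at least the stated bound. ∎
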